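# On the dual representation of the admissible infimal convolution

Claude

*Autonomous unpublished manuscript*

**Summary:** Burgert and Rüschendorf (2006) determined the least total risk that n traders with convex risk measures on $L^\infty(P)$ can reach when every share must have the sign of the risk to be allocated. Their formula involves the lattice infimum and supremum of finitely additive scenario measures, with the Fenchel–Legendre conjugates as penalty functions. We prove it by one application of the algebraic Hahn–Banach theorem and a short computation with partitions. The proof uses no minimax theorem, no compactness and no dual representation of the individual risk measures. It also shows that the supremum in the formula is attained. An example shows that the conjugates cannot be replaced by arbitrary convex penalty functions.

## 1 Introduction

The problem of sharing a risk optimally among several agents goes back to the work of Borch (1962) on reinsurance markets. When the agents use convex risk measures, its value is their infimal convolution, studied by Barrieu and El Karoui (2005). This value is $-\infty$ if the agents have no scenario measure in common; see Heath and Ku (2004) for the related equilibrium condition. Burgert and Rüschendorf therefore restricted the allocations by a sign condition, both for coherent risk measures (2008) and for convex ones (2006). Convex duality has also been applied to unrestricted allocations by Jouini, Schachermayer, and Touzi (2008) and Kiesel and Rüschendorf (2008), and to allocations with convex constraints by Filipović and Kupper (2008).

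We work on an arbitrary probability space $(\Omega,\mathcal F,P)$ and write $L^\infty=L^\infty(P)$. Relations between random variables hold $P$-a.s. Let $\varrho_1,\dots,\varrho_n:L^\infty\to\mathbb R$ be convex risk measures. That is, each $\varrho_i$ is convex and decreasing, and $\varrho_i(Y+m)=\varrho_i(Y)-m$ for $m\in\mathbb R$.

A decomposition $X=\sum_{i=1}^n X_i$ in $L^\infty$ is **admissible** if, for all $i$, $X_i\ge0$ on $\{X\ge0\}$ and $X_i\le0$ on $\{X\le0\}$. The set $A(X)$ of admissible decompositions is convex and contains $(X,0,\dots,0)$. Its elements satisfy

$$\sum_i (X_i)_+=X_+,\qquad \sum_i (X_i)_-=X_-,\qquad |X_i|\le|X|. \tag{1.1}$$

The **admissible infimal convolution** is

$$\varrho_*(X):=\inf\Big\{\sum_{i=1}^n\varrho_i(X_i);\ (X_i)\in A(X)\Big\}. \tag{1.2}$$

The main theorem of Burgert and Rüschendorf (2006, Theorem 3.5) is a dual representation of $\varrho_*$. The only proof known to us is theirs. It inserts the dual representation of every $\varrho_i$ into (1.2), exchanges infimum and supremum by a minimax theorem on a weak∗ compact set of weights, and finds optimal weights for fixed scenario measures.

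We obtain the scenario measures directly instead. Give trader $i$ an additional loss $Z_i$, and let $v(Z_1,\dots,Z_n)$ be the least total risk that results. This is a finite convex function, so it has a linear support at the origin. The $n$ components of that support are optimal scenario measures, as one substitution shows.

Both ingredients are classical. Supporting a value function is the perturbation method of convex duality (see Rockafellar (1974)), which also underlies Fenchel's duality theorem. Lemma 2.1 below is a form of the Riesz–Kantorovich formula (see Aliprantis and Border (2006, Chapter 8)). Our contribution is the observation that they give the whole theorem in a few lines, with no general duality theorem and no qualification condition to verify.

Section 2 contains the two tools and Section 3 the proof. Section 4, which the proof does not need, treats optimal allocations, σ-additive scenarios and the choice of the penalty functions. There we also point out a semicontinuity gap in the minimax proof, which the present argument avoids.

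## 2 The Hahn–Banach theorem and the lattice operations in ba(P)

Our first tool is the extension theorem for a convex majorant, applied to the subspace $\{0\}$ (see Reed and Simon (1980, Theorem III.5)).

**Hahn–Banach theorem.** *If $p$ is a real-valued convex function on a real vector space and $p(0)=0$, then there is a linear functional $\ell\le p$.*

Readers who prefer the version for sublinear majorants may apply it to $z\mapsto\inf_{t>0}p(tz)/t$, which is finite, sublinear and at most $p$.

The second tool concerns the space $\mathrm{ba}(P)$ of bounded, finitely additive set functions on $\mathcal F$ that vanish on $P$-null sets. For $P_1,\dots,P_n\in \mathrm{ba}(P)$, the lattice supremum $\overline P=\bigvee_iP_i$ and infimum $\underline P=\bigwedge_iP_i$ are the elements of $\mathrm{ba}(P)$ given by

$$\overline P(B)=\sup\sum_iP_i(B_i),\qquad \underline P(B)=\inf\sum_iP_i(B_i). \tag{2.1}$$

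Here $(B_1,\dots,B_n)$ runs through the measurable partitions of $B$ (see Rao and Rao (1983, Theorem 2.2.1) for $n=2$, and iterate). In particular, $\underline P\le P_i\le\overline P$.

**Lemma 2.1** *For $X\in L^\infty$ and $P_1,\dots,P_n\in\mathrm{ba}(P)$,*

$$\sup_{(X_i)\in A(X)}\ \sum_i\int X_i\,dP_i=\int X_+\,d\overline P-\int X_-\,d\underline P. \tag{2.2}$$

**Proof:** For $(X_i)\in A(X)$, by (1.1), the right side of (2.2) exceeds $\sum_i\int X_i\,dP_i$ by

$$\sum_i\int (X_i)_+\,d(\overline P-P_i)+\sum_i\int (X_i)_-\,d(P_i-\underline P)\ \ge\ 0. \tag{2.3}$$

Given $\varepsilon>0$, (2.1) provides partitions $(B_i)$ and $(C_i)$ of $\Omega$ with

$$\sum_i(\overline P-P_i)(B_i)<\varepsilon,\qquad \sum_i(P_i-\underline P)(C_i)<\varepsilon.$$

The decomposition $X_i=X_+1_{B_i}-X_-1_{C_i}$ is admissible, and for it the sum (2.3) is at most $2\varepsilon\|X\|_\infty$. □

## 3 Representation of the optimal admissible risk

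As in Burgert and Rüschendorf (2006, (3.3) and Proposition 3.3), the penalty function and the scenario set of $\varrho_i$ are

$$\alpha_i(Q):=\sup_{Y\in L^\infty}\Big(-\int Y\,dQ-\varrho_i(Y)\Big),\qquad \mathcal P_i:=\{Q\in\mathrm{ba}(P);\ \alpha_i(Q)<\infty\}. \tag{3.1}$$

Note that $\alpha_i\ge-\varrho_i(0)>-\infty$.

**Theorem 3.1** *Let $\varrho_1,\dots,\varrho_n$ be convex risk measures on $L^\infty$, with $\alpha_i$ and $\mathcal P_i$ as in (3.1). Then for every $X\in L^\infty$,*

$$\varrho_*(X)=\sup\Big\{\int X_-\,d\bigwedge_iP_i-\int X_+\,d\bigvee_iP_i-\sum_i\alpha_i(P_i);\ \ P_i\in\mathcal P_i,\ 1\le i\le n\Big\}. \tag{3.2}$$

*The supremum is attained by finitely additive probabilities.*

**Proof:** For $P_1,\dots,P_n\in\mathrm{ba}(P)$, let $D(P_1,\dots,P_n)\in[-\infty,\infty)$ denote the expression maximized in (3.2). By Lemma 2.1 and (3.1),

$$D(P_1,\dots,P_n)=\inf\Big\{\sum_i\Big(\varrho_i(Y_i)+\int(Y_i-X_i)\,dP_i\Big);\ (X_i)\in A(X),\ Y_i\in L^\infty\Big\}. \tag{3.3}$$

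The choice $Y_i=X_i$ shows that $D(P_1,\dots,P_n)\le\varrho_*(X)$.

To find $P_1,\dots,P_n$ for which equality holds, define

$$v(Z):=\inf_{(X_i)\in A(X)}\sum_i\varrho_i(X_i-Z_i),\qquad Z=(Z_1,\dots,Z_n)\in(L^\infty)^n.$$

The function $v$ is finite, since $|X_i|\le|X|$ and the $\varrho_i$ are monotone. It is convex, since $A(X)$ and the $\varrho_i$ are convex. Also $v(0)=\varrho_*(X)$. The Hahn–Banach theorem, applied to $v-v(0)$, gives linear functionals $\ell_1,\dots,\ell_n$ on $L^\infty$ such that for all $Z$,

$$\sum_i\ell_i(Z_i)\ \le\ v(Z)-\varrho_*(X)\ \le\ \sum_i\operatorname{ess\,sup}Z_i. \tag{3.4}$$

The second inequality holds because $\varrho_i(X_i-Z_i)\le\varrho_i(X_i)+\operatorname{ess\,sup}Z_i$.

Taking all but one coordinate of $Z$ equal to zero gives $\operatorname{ess\,inf}Y\le\ell_i(Y)\le\operatorname{ess\,sup}Y$ for all $Y\in L^\infty$. Hence $\ell_i$ is the integral with respect to the finitely additive probability $P_i\in\mathrm{ba}(P)$ defined by $P_i(B):=\ell_i(1_B)$.

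Now let $(X_i)\in A(X)$ and $Y_i\in L^\infty$ be arbitrary, and put $Z_i=X_i-Y_i$. Then $v(Z)\le\sum_i\varrho_i(Y_i)$, so (3.4) yields

$$\varrho_*(X)\le\sum_i\Big(\varrho_i(Y_i)+\int(Y_i-X_i)\,dP_i\Big).$$

By (3.3), this says that $\varrho_*(X)\le D(P_1,\dots,P_n)$. In particular $D(P_1,\dots,P_n)$ is finite, so $P_i\in\mathcal P_i$ for all $i$. □

**Remark 3.2** For $n=1$, Theorem 3.1 is the dual representation of a convex risk measure (see Föllmer and Schied (2004, Chapter 4)). The minimax proof starts from this representation, whereas here it is a special case of the conclusion. We have also not needed the assumption of Burgert and Rüschendorf (2006) that $P$ is nonatomic.

## 4 Optimal allocations, σ-additive scenarios, and the choice of penalty functions

We keep the assumptions and notation of Section 3.

**I. Optimal allocations**

Since the supremum in (3.2) is attained, there is an exact test for optimality.

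**Corollary 4.1** *Let $(P_i)$ attain the supremum in (3.2). Then $(X_i)\in A(X)$ attains the infimum in (1.2) if and only if, for all $i$,*

$$\varrho_i(X_i)=-\int X_i\,dP_i-\alpha_i(P_i)\quad\text{and}\quad\int(X_i)_+\,d(\overline P-P_i)=\int(X_i)_-\,d(P_i-\underline P)=0.$$

**Proof:** The difference $\sum_i\varrho_i(X_i)-\varrho_*(X)$ is the sum of (2.3) and the terms $\varrho_i(X_i)+\int X_i\,dP_i+\alpha_i(P_i)$. All summands are nonnegative. □

**II. σ-additive scenarios**

**Proposition 4.2** *If all $\varrho_i$ are lower semicontinuous for $\sigma(L^\infty,L^1)$, then (3.2) remains true with the supremum restricted to σ-additive probability measures. Attainment is not asserted in this case.*

**Proof:** The set $A(X)$ is weak∗ compact, so $v$ is weak∗ lower semicontinuous. A finite, convex, lower semicontinuous function on a locally convex space is the supremum of its continuous affine minorants (see Ekeland and Temam (1976, Proposition I.3.1)). Thus for $\varepsilon>0$ there are $f_i\in L^1(P)$ such that, for all $Z$,

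$$\sum_iE(f_iZ_i)\le v(Z)-\varrho_*(X)+\varepsilon\le\sum_i\operatorname{ess\,sup}Z_i+\varepsilon.$$

Replacing $Z$ by $tZ$ and letting $t\to\infty$ shows that each $P_i=f_iP$ is a probability measure. The substitution $Z_i=X_i-Y_i$ then gives $D(P_1,\dots,P_n)\ge\varrho_*(X)-\varepsilon$. □

**III. The choice of the penalty functions**

A risk measure can be represented by many convex penalty functions. The following example shows that the choice (3.1) matters.

**Example 4.3** Let $P$ be nonatomic, $n=2$, $\varrho_1(Y)=\varrho_2(Y)=\operatorname{ess\,sup}(-Y)$ and $X=-1$. Then

$$\varrho_*(-1)=\inf_{0\le\varphi\le1}\big(\operatorname{ess\,sup}\varphi+\operatorname{ess\,sup}(1-\varphi)\big)=1.$$

Let $\mathcal Q_1$ consist of the σ-additive probabilities in $\mathrm{ba}(P)$. Let $\mathcal Q_2$ consist of the finitely additive probabilities $Q\in\mathrm{ba}(P)$ for which there are events $B_k$ with $Q(B_k)=1$ and $P(B_k)\to0$. Both sets are convex.

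Every event $B$ with $P(B)>0$ has mass one under some member of each set. For $\mathcal Q_1$, take $P(\cdot\mid B)$. For $\mathcal Q_2$, choose $B\supset B_1\supset B_2\supset\cdots$ with $0<P(B_k)\to0$, and take the limit of $P(\cdot\mid B_k)$ along a free ultrafilter. Consequently, the convex penalty function equal to $0$ on $\mathcal Q_i$ and $\infty$ elsewhere represents $\varrho_i$.

However, for $Q_1\in\mathcal Q_1$ and $Q_2\in\mathcal Q_2$, with events $B_k$ belonging to $Q_2$,

$$(Q_1\wedge Q_2)(\Omega)\le Q_1(B_k)+Q_2(B_k^c)\longrightarrow0.$$

With these penalty functions the right side of (3.2) would be $0$ instead of $1$.

**Remark 4.4** The minimax proof requires the function

$$(\varphi_i)\mapsto\sum_i\Big(\int\varphi_iX\,dP_i+\alpha_i(P_i)\Big)$$

to be weak∗ upper semicontinuous on the weights $\varphi_i\ge0$, $\sum_i\varphi_i=1$. This holds for σ-additive $P_i$, but not for all scenarios in (3.2). In Example 4.3 we have $\alpha_i(Q_i)=0$, and the weights $(1_{B_k},1_{B_k^c})$ converge weak∗ to $(0,1)$. For $P_i=Q_i$, the values of the function along this sequence tend to $0$, while its value at $(0,1)$ is $-1$. Theorem 3.1 shows that the formula of Burgert and Rüschendorf is nevertheless correct as they stated it.
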